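# Accelerated over-relaxation heavy-ball hard thresholding pursuit with real parameters: the optimal restricted isometry threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Accelerated Over-Relaxation Heavy-Ball Hard Thresholding Pursuit (AOR-HBHTP) is known to recover $s$-sparse signals when $\delta_{3s}<1/\sqrt3$ and its nonnegative parameters $\alpha,\beta,\gamma$ lie in certain windows. We allow the parameters to be real and determine the best threshold on $\delta_{3s}$ that the iteration can achieve. For $(\alpha,\beta,\gamma)=(6/5,-1/2,-1/2)$, the iterates converge linearly from all $s$-sparse initial points, up to a multiple of the noise, whenever $\delta_{3s}<(3-\sqrt3)/2\approx0.634$. For $s\ge3$, no real parameters give such a guarantee with a larger threshold, even if they are chosen adaptively. For fixed $\delta_{3s}$ below the threshold, our parameters recover noiseless $s$-sparse signals exactly in $O(s)$ iterations. We also show that, for $\alpha>0$ and $s\ge2$, some positive bound on $\delta_{3s}$ guarantees recovery from all $s$-sparse initial points if and only if $\beta\ne1+\gamma$.

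**Keywords:** compressive sensing; restricted isometry property; hard thresholding pursuit; negative momentum; Lyapunov function

**Mathematics Subject Classification:** 90C26, 90C52, 94A12

## 1. Introduction

In compressive sensing, one observes

$$y=Ax+e, \tag{1.1}$$

where $A\in\mathbb R^{m\times N}$, the signal $x$ is sparse or nearly sparse, and $e$ is an error. A standard model for estimating $x$ is

$$\min f(z):=\tfrac12\|y-Az\|^2\quad\text{s.t.}\quad\|z\|_0\le s. \tag{1.2}$$

Uniform guarantees for algorithms that solve (1.2) are usually expressed through the restricted isometry constant $\delta_{3s}$ of $A$.

Foucart [1] introduced Hard Thresholding Pursuit (HTP), which alternates a thresholded gradient step with a least-squares fit, and proved its convergence for $\delta_{3s}<1/\sqrt3\approx0.577$. Bouchot, Foucart and Hitczenko [2] bounded its number of iterations by a multiple of $s$. For Iterative Hard Thresholding, which omits the fit, Zhao and Luo [3] obtained the condition $\delta_{3s}<(\sqrt5-1)/2\approx0.618$. Sun, Zhou, Zhao and Meng [4] added heavy-ball momentum to both methods and retained these two constants.

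Building on the over-relaxation scheme of Wei and Chen [5], Diao, Sun, Tang and Zhou [6] proposed AOR-HBHTP. It fits the data on the indices of the $s$ largest entries, in modulus, of

$$u^{n+1}=x^n-\alpha\nabla f(x^n)-\beta\big(\nabla f(x^n)-\nabla f(x^{n-1})\big)+\gamma(x^n-x^{n-1}). \tag{1.3}$$

Their main theorem [6, Theorem 3.1] is the closest predecessor of this work. It proves convergence for $\delta_{3s}<1/\sqrt3$ and nonnegative parameters in windows chosen so that

$$\widehat\rho:=\sqrt{\frac{2}{1-\delta_{3s}^2}}\,\Big(|1-\alpha-\beta+\gamma|+|\beta-\gamma|+(\alpha+2\beta)\delta_{3s}\Big)<1. \tag{1.4}$$

To our knowledge, $1/\sqrt3$ is the best published bound on $\delta_{3s}$ for any member of this family. The recent scaled-gradient variant [7] does not exceed it either. Moreover, (1.4) fails even at $\delta_{3s}=0$ for the parameters $(2.4,0.3,0.9)$ used in the experiments of [6].

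This leaves two questions. How far can the two memory terms raise the threshold? Which parameters admit a guarantee at all? We answer both, allowing $\beta$ and $\gamma$ to have either sign and assuming $\alpha>0$ in the second. Throughout, let

$$\delta_*:=\frac{3-\sqrt3}{2}=0.63397\ldots$$

Our contributions are as follows, and Table 1 gives examples.

i) **The optimal threshold.** With $(\alpha,\beta,\gamma)=(6/5,-1/2,-1/2)$, the algorithm converges linearly and stably whenever $\delta_{3s}<\delta_*$ (Theorem 3.1). For $s\ge3$, no real parameters, constant or adaptive, guarantee recovery from all initial points with a larger threshold. For constant parameters and $s\ge4$, the same barrier holds with zero initialization (Theorem 5.1). Our parameters lie outside the nonnegative range of [6]. This is unavoidable for $s\ge48$, since $\delta_*$ cannot then be attained from all initial points with $\gamma\ge0$ (Theorem 5.3).

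ii) **The admissible parameters.** For every $\alpha>0$ and $\beta\ne1+\gamma$, we give an explicit positive bound on $\delta_{3s}$ that ensures convergence (Theorem 3.2). It covers every case covered by (1.4) (Proposition 3.1). If $\alpha>0$, $\beta=1+\gamma$ and $s\ge2$, no such bound exists (Theorem 5.2).

iii) **The number of iterations.** For noiseless $s$-sparse signals and zero initialization, the parameters in i) give exact recovery in $O\big(s/(\delta_*^2-\delta_{3s}^2)\big)$ iterations. The count in [6, Theorem 4.1] requires $\delta_{3s}<1/3$ and is at least $3s$. Under the hypotheses of that theorem, we reduce it to $2s-1$ (Theorem 4.1).

**Table 1.** Sufficient upper bounds on $\delta_{3s}$.

| $(\alpha,\beta,\gamma)$ | From (1.4) | This paper |
|---|---|---|
| $(1,0,0)$, that is, HTP | $0.577\ldots$ | $0.577\ldots$ |
| $(1.7,0,0.7)$, used in [4, 6] | $0.004\ldots$ | $0.282\ldots$ |
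| $(2.4,0.3,0.9)$, used in [6] | none | $0.213\ldots$ |
| $(1.2,-0.5,-0.5)$ | not covered | $0.6339\ldots$ (optimal) |

Optimality here refers to the family (1.3). For comparison, $\ell_1$-minimization succeeds under the weaker condition $\delta_{3s}<\sqrt{2/3}$ [8].

The proof of Theorem 3.1 uses a Lyapunov function in which each coordinate contributes a quadratic form, chosen according to its membership in two consecutive supports. Certifying convergence by quadratic inequalities follows the approach of Lessard, Recht and Packard [9]. Families of forms linked by a transition graph are familiar from switched systems [10]. Negative momentum was used to damp oscillations in games by Gidel et al. [11]; see also [12].

We write $\|\cdot\|$ for the Euclidean norm and $\overline T$ for the complement of an index set $T$. The vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere. The set $\mathcal L_s(z)$ consists of exactly $s$ indices of entries of largest modulus. Ties may be resolved arbitrarily in Sections 2–4. Section 2 states the algorithm, Section 3 proves convergence, and Section 4 counts iterations. Section 5 gives the counterexamples, and Section 6 concludes.

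## 2. Algorithm: AOR-HBHTP

The following is the iteration of [6], without the sign restriction on the parameters.

**Algorithm 1** (AOR-HBHTP with real parameters).

**Input:** $A$, $y$, $s$, and $\alpha,\beta,\gamma\in\mathbb R$.

(1) **Initialization:** Choose $s$-sparse vectors $x^0,x^1\in\mathbb R^N$.

(2) **Iteration:** With $g^n:=A^T(y-Ax^n)$, compute for $n\ge1$

$$
\begin{aligned}
u^{n+1}&:=(1+\gamma)x^n+(\alpha+\beta)g^n-\gamma x^{n-1}-\beta g^{n-1},\\
S^{n+1}&:=\mathcal L_s(u^{n+1}),\\
x^{n+1}&:=\arg\min\{\|y-Az\|:\operatorname{supp}(z)\subseteq S^{n+1}\}.
\end{aligned}
$$

**Output:** The last iterate.

For $(\alpha,\beta,\gamma)=(6/5,-1/2,-1/2)$, the first step reads

$$u^{n+1}=\tfrac12x^n+\tfrac7{10}g^n+\tfrac12(x^{n-1}+g^{n-1}). \tag{2.1}$$

These parameters require no knowledge of $\delta_{3s}$.

## 3. Convergence analysis

**Definition 3.1.** The restricted isometry constant $\delta_k$ of $A$ is the least $\delta\ge0$ for which $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ holds whenever $\|z\|_0\le k$.

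In Sections 3 and 4, we assume $\delta:=\delta_{3s}<1$. Put $S:=\mathcal L_s(x)$ and $e':=Ax_{\overline S}+e$, so that $y=Ax_S+e'$. Define

$$h^n:=x_S-x^n,\qquad w^n:=h^n-g^n=(I-A^TA)h^n-A^Te'.$$

For $n\ge2$, the vector $x^n$ vanishes off $S^n$, and the normal equations show that $g^n$ vanishes on $S^n$. Hence

$$x^n=(x_S-w^n)_{S^n},\qquad g^n=(x_S-w^n)_{\overline{S^n}},\qquad h^n=w^n_{S^n}+x_{S\setminus S^n}. \tag{3.1}$$

Since $|S|=|S^{n+1}|$, the selection rule gives

$$\|u^{n+1}_{S\setminus S^{n+1}}\|\le\|u^{n+1}_{S^{n+1}\setminus S}\|. \tag{3.2}$$

**Lemma 3.1** ([1]; see also [6, Lemma 3.1 and (3.3)]). *The following estimates hold.*

1. *$\|((I-A^TA)z)_\Omega\|\le\delta\|z\|$ if $|\Omega\cup\operatorname{supp}(z)|\le3s$.*
2. *$\|(A^Tv)_\Omega\|\le\sqrt{1+\delta}\,\|v\|$ if $|\Omega|\le3s$.*
3. *$\|h^n\|\le(1-\delta^2)^{-1/2}\|x_{S\setminus S^n}\|+\frac{\sqrt{1+\delta}}{1-\delta}\|e'\|$ for $n\ge2$.*

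The next estimate controls the first few iterations.

**Lemma 3.2.** *For $n\ge1$, we have $\|h^{n+1}\|\le C_0(\|h^n\|+\|h^{n-1}\|+\|e'\|)$, where $C_0$ depends only on $\alpha,\beta,\gamma$ and on an upper bound for $\delta$ that is less than one.*

*Proof.* By (3.2), $\|x_{S\setminus S^{n+1}}\|\le\sqrt2\,\|(u^{n+1}-x_S)_{S\cup S^{n+1}}\|$. Moreover,

$$u^{n+1}-x_S=(\alpha+\beta-1-\gamma)h^n+(\gamma-\beta)h^{n-1}-(\alpha+\beta)w^n+\beta w^{n-1}.$$

Bound $w^n$ and $w^{n-1}$ on $S\cup S^{n+1}$ by Lemma 3.1(1)–(2), and then apply Lemma 3.1(3). □

We now prepare two scalar inequalities for (2.1), one for indices in $S$ and one for indices outside $S$. Terminating decimals in definitions are exact. Set

$$
\begin{gathered}
\mu:=\tfrac{\sqrt3-1}{2}\approx0.3660254,\qquad \kappa:=1-\delta_*^2=\tfrac{3\sqrt3-4}{2}\approx0.5980762,\\
a:=\tfrac{1+\sqrt3}{3}\approx0.9106836,\qquad c:=\tfrac{2-\sqrt3}{6}\approx0.0446582,\qquad \omega:=\tfrac{7-4\sqrt3}{2}\approx0.0358984.
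\end{gathered}
$$

Direct multiplication gives

$$
\begin{gathered}
\delta_*=1-\mu=\sqrt3\mu=2(a-c)\mu,\qquad a+2c=1,\qquad a\delta_*^2=\mu,\\
a\omega=2c\mu,\qquad \omega+\delta_*^2=2\kappa\mu,\qquad \kappa\mu^2(2a+3-6c)+a\omega^2=\mu.
\end{gathered} \tag{3.3}
$$

The real variables $\xi,t,t'$ below will stand for $(x_S)_i,w_i^{n-1},w_i^n$. The bits $j,k,l\in\{0,1\}$ will indicate whether $i$ belongs to $S^{n-1},S^n,S^{n+1}$, respectively. Suppressing the dependence on $\xi$, let $H_1(t):=t$, $H_0(t):=\xi$, and

$$
\begin{aligned}
\phi_j(t)&:=t^2-\delta_*^2H_j(t)^2,\\
\psi_{jk}(t,t')&:=tt'-\delta_*^2H_j(t)H_k(t'),\\
U_k(t,t')&:=0.5(\xi-t)+(0.7-0.2k)(\xi-t').
\end{aligned}
$$

Under this substitution, (2.1) and (3.1) show that, for $n\ge3$,

$$H_j(t)=h_i^{n-1},\qquad H_k(t')=h_i^n,\qquad U_k(t,t')=u_i^{n+1}. \tag{3.4}$$

**Lemma 3.3.** *Define*

$$
\begin{aligned}
W_{11}(t)&:=\kappa(a-2c)t^2,\\
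W_{10}(t)&:=0.58(t-\mu\xi)^2+4c\kappa\mu\xi(t-\mu\xi)+\kappa\mu^2(2a+3)\xi^2,\\
W_{01}(t)&:=0.9(t+\omega\xi)^2-2c\mu\xi(t+\omega\xi)+2c\kappa\mu^2\xi^2,\\
W_{00}(t)&:=t^2-0.55t\xi+0.49\xi^2.
\end{aligned}
$$

*For all bits $j,k,l$ and all real $\xi,t,t'$,*

$$W_{kl}(t')-W_{jk}(t)\le a\phi_k(t')+2c\psi_{jk}(t,t')+(1-l)\kappa U_k(t,t')^2. \tag{3.5}$$

*Furthermore,*

$$W_{kl}(t)\ge0,\qquad W_{kl}(t)-0.9\phi_k(t)\le0.4t^2+1.2(1-kl)\xi^2. \tag{3.6}$$

*Proof.* With coefficients rounded to six decimals,

$$
\begin{aligned}
W_{10}(t)&\approx0.58t^2-0.385485t\xi+0.449714\xi^2,\\
W_{01}(t)&\approx0.9t^2+0.031925t\xi+0.007143\xi^2.
\end{aligned}
$$

The forms $W_{10},W_{01},W_{00}$ have negative discriminants, and $a>2c$. This gives the first part of (3.6). The second part follows in each case from $2|t\xi|\le t^2+\xi^2$.

Let $R_{jkl}$ be the right side of (3.5) minus its left side. It is a quadratic form in $(t,t',\xi)$, and we must show that it is nonnegative.

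*Case (i): at most one of $j,k,l$ is zero.* By homogeneity and continuity, we may take $\xi=1$. In each instance, $R_{jkl}$ and its gradient vanish at a point $(t_0,t_0')$. For $R_{111}$, this point is $(0,0)$. For the other three forms, all the following quantities are zero by (3.3).

- At $(\mu,\mu)$, the value of $R_{110}$ is $\kappa(\delta_*^2-3\mu^2)$. Both partial derivatives equal $\kappa(2(a-c)\mu-\delta_*)$.
- At $(\mu,-\omega)$, the value of $R_{101}$ is $\kappa\mu^2(2a+3-6c)+a\omega^2-\mu$. The partial derivatives are $2c(2\kappa\mu-\omega-\delta_*^2)$ and $2(2c\mu-a\omega)$.
- At $(-\omega,\mu)$, the value of $R_{011}$ is $2c\mu(2\kappa\mu-\omega-\delta_*^2)$. The partial derivatives are $0$ and $2c(2\kappa\mu-\omega-\delta_*^2)$.

Thus $R_{jkl}=m_{11}X^2+2m_{12}XY+m_{22}Y^2$, where $X=t-t_0$, $Y=t'-t_0'$, and the coefficients are as follows.

| $jkl$ | $m_{11}$ | $m_{12}$ | $m_{22}$ | $m_{11}m_{22}-m_{12}^2$ |
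|---|---|---|---|---|
| 111 | $\kappa(a-2c)$ | $\kappa c$ | $2\kappa c$ | $>0.02$ |
| 110 | $\kappa(a-2c+\frac14)$ | $\kappa(c+\frac14)$ | $\kappa(a+\frac14)-0.58$ | $>0.04$ |
| 101 | $0.58$ | $c$ | $a-0.9$ | $>0.004$ |
| 011 | $0.9$ | $c$ | $2\kappa c$ | $>0.04$ |

All four forms are therefore nonnegative.

*Case (ii): at least two of $j,k,l$ are zero.* Let $M$ be the symmetric matrix of $R_{jkl}$ in the variables $(t,t',\xi)$. Expansion shows that each entry of $M$ is within $10^{-4}$ of the corresponding entry of the matrix $\widetilde M$ listed below. The last column gives, to four decimals, the successive pivots of Gaussian elimination on $\widetilde M-10^{-3}I$.

| $jkl$ | $\widetilde M_{11}$ | $\widetilde M_{12}$ | $\widetilde M_{13}$ | $\widetilde M_{22}$ | $\widetilde M_{23}$ | $\widetilde M_{33}$ | Pivots |
|---|---|---|---|---|---|---|---|
| 010 | 1.0495 | 0.1942 | −0.2831 | 0.1142 | −0.1242 | 0.1555 | 1.0485, 0.0772, 0.0114 |
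| 100 | 0.7295 | 0.2540 | −0.5695 | 0.2037 | −0.2274 | 0.4549 | 0.7285, 0.1141, 0.0014 |
| 001 | 1.0000 | 0.0447 | −0.2750 | 0.0107 | −0.0160 | 0.0809 | 0.9990, 0.0077, 0.0024 |
| 000 | 1.1495 | 0.2540 | −0.6338 | 0.2037 | −0.2274 | 0.4593 | 1.1485, 0.1465, 0.0566 |

The pivots are positive, so $\widetilde M\succ10^{-3}I$. The spectral norm of $M-\widetilde M$ is at most $3\cdot10^{-4}$. Hence $M$ is positive definite. □

**Lemma 3.4.** *Let $\xi=0$, and set*

$$Z_{11}:=-\kappa(0.4+c),\qquad Z_{10}:=-0.2,\qquad Z_{01}:=-0.48,\qquad Z_{00}:=0.$$

*For all bits $j,k,l$ and all real $t,t'$,*

$$
\begin{aligned}
Z_{kl}t'^2-Z_{jk}t^2\le{}&\max\{j,k\}\big[0.5\phi_j(t)+2c\psi_{jk}(t,t')+(a-0.9)\phi_k(t')\big]\\
&+0.4\max\{j,l\}\phi_j(t)-l\kappa U_k(t,t')^2.
\end{aligned} \tag{3.7}
$$

*Moreover, $Z_{kl}t^2+0.9\phi_k(t)\ge0$.*

*Proof.* Here $\phi_1(t)=\kappa t^2$ and $\phi_0(t)=t^2$, which gives the last assertion. Also, $\psi_{11}=\kappa tt'$, and $\psi_{jk}=tt'$ in the other cases.

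The right side of (3.7) minus its left side is zero for $jkl=000$, and it equals $\kappa(\frac14-c)(t-t')^2$ for $jkl=111$. In the remaining cases it is $m_{11}t^2+2m_{12}tt'+m_{22}t'^2$, with the following coefficients, each accurate to $10^{-4}$.

| $jkl$ | $m_{11}$ | $m_{12}$ | $m_{22}$ |
|---|---|---|---|
| 110 | 0.2723 | 0.0267 | 0.2064 |
| 101 | 0.1887 | −0.1647 | 0.1976 |
| 100 | 0.3383 | 0.0447 | 0.0107 |
| 011 | 0.2705 | −0.1049 | 0.1228 |
| 010 | 0.0200 | 0.0447 | 0.2064 |
| 001 | 0.2505 | −0.2093 | 0.1869 |

Allowing for rounding, every row has $m_{11}>0$ and $m_{11}m_{22}-m_{12}^2>10^{-3}$. □

We can now prove the main result.

**Theorem 3.1.** *Suppose that*

$$\delta_{3s}<\delta_*=\frac{3-\sqrt3}{2},$$

*and put $\varepsilon:=\delta_*^2-\delta_{3s}^2$ and $\theta:=(1-\varepsilon/7)^{1/4}$. Let $(\alpha,\beta,\gamma)=(6/5,-1/2,-1/2)$. For all $x$ and $e$, and all $s$-sparse $x^0,x^1$, the iterates of AOR-HBHTP with $y=Ax+e$ satisfy*

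$$\|x^n-x_S\|\le\frac{C}{\sqrt\varepsilon}\,\theta^n\big(\|x^0-x_S\|+\|x^1-x_S\|\big)+\frac{C}{\varepsilon^{3/2}}\|e'\|,\qquad n\ge0, \tag{3.8}$$

*where $S=\mathcal L_s(x)$, $e'=Ax_{\overline S}+e$, and $C$ is an absolute constant.*

*Proof.* Put

$$E:=\frac{4\|e'\|^2}{3\varepsilon},\qquad \Phi_\Omega(w,h):=\|w_\Omega\|^2-\delta_*^2\|h\|^2.$$

Suppose that $\operatorname{supp}(h)\subseteq\Omega$, $|\Omega|\le3s$, and $w=(I-A^TA)h-rA^Te'$ for some real $r$. Lemma 3.1 and Young's inequality give

$$\|w_\Omega\|^2\le\Big(\delta^2+\frac\varepsilon2\Big)\|h\|^2+\Big(1+\frac{2\delta^2}{\varepsilon}\Big)(1+\delta)r^2\|e'\|^2.$$

Since $(\varepsilon+2\delta^2)(1+\delta)\le2\delta_*^2(1+\delta_*)<4/3$, it follows that

$$\Phi_\Omega(w,h)\le-\frac\varepsilon2\|h\|^2+r^2E. \tag{3.9}$$

For $n\ge2$, define

$$V_n:=\sum_{i\in S}\big[W_{kl}(w_i^n)-0.9\phi_k(w_i^n)\big]+\sum_{i\notin S}Z_{kl}(w_i^n)^2.$$

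In the term with index $i$, we take $\xi=(x_S)_i$, and $k,l$ indicate membership in $S^n,S^{n+1}$.

We first show that $V_n$ decreases, up to the noise. Fix $n\ge3$ and let

$$\Omega:=S\cup S^{n-1}\cup S^n,\qquad \Omega':=S\cup S^{n-1}\cup S^{n+1}.$$

Both sets have at most $3s$ elements. By (3.5), an index in $S$ contributes at most

$$\big[0.5\phi_j(t)+2c\psi_{jk}(t,t')+(a-0.9)\phi_k(t')\big]+0.4\phi_j(t)+(1-l)\kappa U_k(t,t')^2$$

to $V_n-V_{n-1}$. The contribution of an index outside $S$ is bounded by (3.7). When these bounds are added, the bracket is summed exactly over $\Omega$, and $0.4\phi_j$ is summed exactly over $\Omega'$. Using (3.4) and completing the square, we obtain

$$
\begin{aligned}
V_n-V_{n-1}\le{}&0.5\,\Phi_\Omega(w^{n-1}+2cw^n,\;h^{n-1}+2ch^n)+(a-0.9-2c^2)\,\Phi_\Omega(w^n,h^n)\\
&+0.4\,\Phi_{\Omega'}(w^{n-1},h^{n-1})+\kappa\big(\|u^{n+1}_{S\setminus S^{n+1}}\|^2-\|u^{n+1}_{S^{n+1}\setminus S}\|^2\big).
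\end{aligned}
$$

The last term is nonpositive by (3.2). Since $a-0.9-2c^2>0.006$, we may apply (3.9) to the other three terms. The resulting coefficient of $E$ is

$$0.5(1+2c)^2+(a-0.9-2c^2)+0.4=a+2c=1.$$

Therefore,

$$V_n\le V_{n-1}-\frac\varepsilon5\|h^{n-1}\|^2+E,\qquad n\ge3. \tag{3.10}$$

Next we compare $V_n$ with the error. The nonnegativity statements in Lemmas 3.3 and 3.4 give $V_n+0.9\,\Phi_{S\cup S^n\cup S^{n+1}}(w^n,h^n)\ge0$. By (3.9),

$$V_n\ge0.45\,\varepsilon\|h^n\|^2-0.9E,\qquad n\ge2. \tag{3.11}$$

For an upper bound, use (3.6), the inequalities $Z_{kl}\le0$, and the consequence $\|w^n_S\|^2\le\delta_*^2\|h^n\|^2+E$ of (3.9). For $n\ge2$, these give

$$V_n\le0.4\|w_S^n\|^2+1.2\|x_{S\setminus(S^n\cap S^{n+1})}\|^2\le1.4\big(\|h^n\|^2+\|h^{n+1}\|^2\big)+E. \tag{3.12}$$

Applying (3.10) twice and then (3.12), we find that

$$V_{n+2}\le V_n-\frac\varepsilon7(V_n-E)+2E\le\theta^4V_n+3E,\qquad n\ge2.$$

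Hence $V_n\le\theta^{2(n-n_0)}V_{n_0}+21E/\varepsilon$, where $n_0\in\{2,3\}$ has the parity of $n$. Together with (3.11) and (3.12), this yields

$$0.45\,\varepsilon\|h^n\|^2\le1.4\,\theta^{2(n-n_0)}\big(\|h^{n_0}\|^2+\|h^{n_0+1}\|^2\big)+\Big(2+\frac{21}{\varepsilon}\Big)E.$$

By Lemma 3.2, the norms of $h^2,h^3,h^4$ are at most an absolute constant times $\|h^0\|+\|h^1\|+\|e'\|$. Since $\theta>0.9$, taking square roots proves (3.8) for $n\ge2$. The cases $n=0,1$ follow by enlarging $C$. □

We turn to general parameters. Assume that $\alpha>0$ and $\beta\ne1+\gamma$, and let

$$\mathcal P:=\big\{(p,q):p\in\{1+\gamma,\alpha+\beta\},\ q\in\{\gamma,\beta\},\ p\ne q\big\},\qquad \ell:=\min_{\mathcal P}|p-q|.$$

The four possible differences $p-q$ are $1$, $1+\gamma-\beta$, $\alpha+\beta-\gamma$ and $\alpha$. Only the third can vanish. Define

$$K_1:=\frac{\max\{|1+\gamma|,|\alpha+\beta|\}}{\ell},\qquad K_2:=\max_{\mathcal P}\frac{|p|}{|p-q|},\qquad K_3:=\frac{\max\{|\beta|,|\gamma|\}}{\ell},$$

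and

$$K:=\chi\Big(\sqrt{K_1^2+K_2^2}+\sqrt2K_3\Big),$$

where $\chi=1$ if $\alpha+\beta\ne\gamma$, and $\chi=\sqrt2$ otherwise.

**Theorem 3.2.** *Let $\alpha>0$, and let $\beta,\gamma\in\mathbb R$ satisfy $\beta\ne1+\gamma$. Suppose that*

$$\delta_{3s}<\frac1{\sqrt{1+K^2}},\qquad\text{that is,}\qquad\rho:=\frac{K\delta_{3s}}{\sqrt{1-\delta_{3s}^2}}<1.$$

*Let $\theta\in(0,1)$ satisfy $\theta^3\ge\rho$. For all $x$ and $e$, and all $s$-sparse $x^0,x^1$,*

$$\|x^n-x_S\|\le C\theta^n\big(\|x^0-x_S\|+\|x^1-x_S\|\big)+C\|e'\|,\qquad n\ge0,$$

*where $C$ depends only on $\alpha,\beta,\gamma,\delta_{3s}$ and $\theta$.*

*Proof.* Let $n\ge3$. Put $p_i=1+\gamma$ for $i\in S^n$, and $p_i=\alpha+\beta$ otherwise. Put $q_i=\gamma$ for $i\in S^{n-1}$, and $q_i=\beta$ otherwise. By (3.1),

$$u_i^{n+1}=(p_i-q_i)(x_S)_i-p_iw_i^n+q_iw_i^{n-1}.$$

Let $D=D_{n+1}:=\{i\in S\setminus S^{n+1}:p_i\ne q_i\}$ and $F:=S^{n+1}\setminus S$. This identity and (3.2) give

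$$
\begin{aligned}
\|x_D\|&\le\ell^{-1}\|u_D^{n+1}\|+K_2\|w_D^n\|+K_3\|w_D^{n-1}\|,\\
\ell^{-1}\|u_D^{n+1}\|&\le\ell^{-1}\|u_F^{n+1}\|\le K_1\|w_F^n\|+K_3\|w_F^{n-1}\|.
\end{aligned}
$$

The sets $D$ and $F$ are disjoint. By the Cauchy–Schwarz inequality and Lemma 3.1,

$$
\begin{aligned}
\|x_{D_{n+1}}\|&\le\sqrt{K_1^2+K_2^2}\,\|w^n_{D\cup F}\|+\sqrt2K_3\|w^{n-1}_{D\cup F}\|\\
&\le\frac K\chi\Big(\delta\max\{\|h^n\|,\|h^{n-1}\|\}+\sqrt{1+\delta}\,\|e'\|\Big).
\end{aligned} \tag{3.13}
$$

If $\alpha+\beta\ne\gamma$, then $D_{n+1}=S\setminus S^{n+1}$. Suppose instead that $\alpha+\beta=\gamma$ and $n\ge4$. An index of $S\setminus S^{n+1}$ outside $D_{n+1}$ lies in $S^{n-1}\setminus S^n$. Its coefficient difference at the preceding step was therefore $1$ or $1+\gamma-\beta$, so it belongs to $D_n$. Thus

$$\|x_{S\setminus S^{n+1}}\|^2\le\|x_{D_{n+1}}\|^2+\|x_{D_n}\|^2.$$

In both cases, (3.13) and Lemma 3.1(3) imply

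$$\|h^{n+1}\|\le\rho\max\{\|h^n\|,\|h^{n-1}\|,\|h^{n-2}\|\}+C_1\|e'\|,\qquad n\ge4,$$

with $C_1$ depending only on $K$ and $\delta$. By Lemma 3.2, we can choose $C\ge C_1/(1-\rho)$ so that the assertion holds for $n\le4$. It follows for all $n$ by induction, because $\rho\theta^{n-2}\le\theta^{n+1}$. □

The next proposition shows that Theorem 3.2 applies whenever [6, Theorem 3.1] does.

**Proposition 3.1.** *If $\alpha,\beta,\gamma\ge0$ satisfy (1.4), then $\alpha>0$, $\beta\ne1+\gamma$, $\alpha+\beta\ne\gamma$, and $\rho\le\widehat\rho$.*

*Proof.* Put $P:=1+\gamma-\alpha-\beta$, $Q:=\gamma-\beta$ and $\eta:=\sqrt{2/(1-\delta^2)}$. Write $t_\pm:=\max\{\pm t,0\}$. By (1.4), $|P|+|Q|<1$. The four differences $1$, $1+Q$, $1-P$ and $1-P+Q$ are therefore positive. This proves the first three claims, and

$$\ell=1-P_+-Q_-,\qquad \ell K_1=\alpha+\beta+P_+,\qquad \ell K_3=\beta+Q_+.$$

We also have $\ell K_2\le\alpha+\beta$. Pairs with $p\le\alpha+\beta$ clearly satisfy this bound. For any other pair, $p=1+\gamma$, $P>0$ and $p-q\ge1-Q_-$, so

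$$\frac{\ell p}{p-q}\le(1-P)(1+\gamma)\le\alpha+\beta.$$

It follows that $\ell K\le\sqrt2(\alpha+2\beta)+P_++\sqrt2Q_+$. Since $\rho=K\eta\delta/\sqrt2$,

$$\ell\rho\le\widehat\rho-\eta\Big(|P|-\frac{\delta P_+}{\sqrt2}\Big)-\eta\big(|Q|-\delta Q_+\big)\le\widehat\rho-P_+-Q_-\le\ell\widehat\rho.$$

The middle step uses $\eta(1-\delta/\sqrt2)\ge1$, which is equivalent to $(\sqrt2\delta-1)^2\ge0$. □

## 4. Number of iterations

As in [2, 6], we seek bounds that do not depend on the entries of the signal. We use an elementary fact about subset sums, similar in spirit to the lemma of Goemans used in [13].

**Lemma 4.1.** *Let $x$ be $s$-sparse. The positive numbers of the form $\|x_T\|^2$ can be divided into at most $s$ classes so that any two numbers in the same class have ratio less than $2$.*

*Proof.* List the squares of the nonzero entries as $v_1\le\dots\le v_r$. Let $\sigma_k:=v_1+\dots+v_k$, with $\sigma_0=0$. A subset sum in $(\sigma_{k-1},\sigma_k]$ contains a term $v_j$ with $j\ge k$. It is at least $v_k$ and exceeds $\sigma_{k-1}$, so it exceeds $\sigma_k/2$. These $r\le s$ intervals give the classes. □

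**Theorem 4.1.** *Let $x$ be $s$-sparse, $y=Ax$, and $x^0=x^1=0$.*

1. *Under the assumptions of Theorem 3.1, $x^n=x$ for all $n\ge1+94s/\varepsilon$.*
2. *Under the assumptions of Theorem 3.2, suppose also that $\alpha+\beta\ne\gamma$. If $k$ is a positive integer with $\rho^{2k}\le1/2$, then $x^n=x$ for all $n\ge2ks$.*

*Proof.* Set $S^0=S^1=\emptyset$, so that (3.1) and Lemma 3.1(3) hold for all $n\ge0$. Let

$$r_n:=\|x_{S\setminus S^n}\|,\qquad M_n:=\max\{r_n^2,r_{n+1}^2\}.$$

Then $r_n\le\|h^n\|\le r_n/\sqrt{1-\delta^2}$, and every positive $M_n$ belongs to one of the classes of Lemma 4.1.

(1) Here $E=0$. Summing (3.10) and using (3.11) and (3.12), we obtain, for $n\ge2$,

$$\sum_{j\ge n}M_j\le2\sum_{j\ge n}\|h^j\|^2\le\frac{10}{\varepsilon}V_n\le\frac{28}{\kappa\varepsilon}M_n\le\frac{47}{\varepsilon}M_n. \tag{4.1}$$

Apply (4.1) at the first $n\ge2$ for which $M_n$ lies in a given class. Every member of that class exceeds $M_n/2$, so the class is visited fewer than $94/\varepsilon$ times. Thus $M_n>0$ for fewer than $94s/\varepsilon$ indices $n\ge2$. By (4.1), once $M_n$ vanishes, all later terms vanish as well.

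(2) Estimate (3.13) now holds for all $n\ge1$ and gives $r_{n+1}\le\rho\max\{r_n,r_{n-1}\}$. Hence $M_{n+2}\le\rho^2M_n$ and $M_{n+2k}\le M_n/2$. If $M_{2ks}$ were positive, the $s+1$ numbers $M_0,M_{2k},\dots,M_{2ks}$ would lie in different classes. This is impossible, so $r_n=0$ for all $n\ge2ks$. □

The hypotheses of [6, Theorem 4.1] imply $\widehat\rho<1/2$; see [6, (4.12)]. By Proposition 3.1, part (2) then applies with $k=1$. Thus $x^{2s}=x$, and this iterate is reached after $2s-1$ iterations.

## 5. Worst-case examples

In this section, the measurements are noiseless and ties are resolved in favor of the smaller index. The letter $\delta$ now denotes a prescribed upper bound for $\delta_{3s}$.

We construct square matrices, but the examples extend to underdetermined systems. Replace $A$ by $\operatorname{diag}(A,B)$, where $B$ is any wide matrix with $\delta_{3s}(B)\le\delta$, and extend the signal and the initial points by zeros. The new coordinates of $u^n$ vanish and lose all ties, so the iterates are unchanged.

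By *padding* an example, we mean appending an identity block to $A$ and giving the signal and both initial points the value $2$ on the new coordinates. As long as these coordinates stay selected, their entries in $u^n$ equal $2$.

**Lemma 5.1.** *Let $r\ge2$ be an integer and let $0<2\lambda<L$. In $\mathbb R^{r+1}$, with standard basis $\mathbf e_j$, define*

$$\nu:=(-1,r^{-1/2},\dots,r^{-1/2})^T,\qquad G:=LI-\lambda\nu\nu^T,\qquad A_0:=G^{1/2},$$

$$z:=\frac{\lambda}{\sqrt r\,(L-2\lambda)},\qquad b:=(z,1,\dots,1)^T,\qquad \bar x:=b+z\nu.$$

*Then $G$ has eigenvalues $L$ and $L-2\lambda$, and $\bar x_1=0$. For $j\ge2$, the least-squares fit to $y=A_0\bar x$ on the complement of $\{j\}$ is $x^{(j)}:=b-\mathbf e_j$, and*

$$A_0^T(y-A_0x^{(j)})=L\mathbf e_j.$$

*Proof.* The first claims follow from $\|\nu\|^2=2$ and $\nu_1=-1$. Moreover,

$$G(\bar x-x^{(j)})=G(z\nu+\mathbf e_j)=z(L-2\lambda)\nu+L\mathbf e_j-\lambda r^{-1/2}\nu=L\mathbf e_j.$$

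This vector vanishes off $j$, so $x^{(j)}$ satisfies the normal equations. □

**Theorem 5.1.** *The threshold in Theorem 3.1 is optimal in the following senses.*

1. *Let $s\ge3$ and $\delta\in[\delta_*,1)$. There are a matrix with $\delta_{3s}\le\delta$, an $s$-sparse signal $x$, and $s$-sparse initial points such that $\|x^n-x\|\ge1$ for all $n$. This holds for all real parameters, even if they are chosen anew at every iteration.*
2. *Let $s\ge4$ and $\delta\in(\delta_*,1)$. For each fixed $(\alpha,\beta,\gamma)\in\mathbb R^3$, there are a matrix with $\delta_{3s}\le\delta$ and an $s$-sparse signal $x$ such that the iterates started from $x^0=x^1=0$ do not converge to $x$.*

*Proof.* Use Lemma 5.1 with $r=3$, $\lambda\in(0,1)$ and $L=1+\lambda$. The eigenvalues of $G$ are $1\pm\lambda$, and

$$z=\frac{\lambda}{\sqrt3(1-\lambda)}.$$

Thus $z=1$ for $\lambda=\delta_*$, and $z>1$ for $\lambda>\delta_*$.

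(1) Take $\lambda=\delta$, the signal $\bar x$, and $x^0=x^1=x^{(2)}$. Pad the example with $s-3$ coordinates. Since $N=s+1$, each selection omits exactly one index.

Suppose that $x^{n-1}$ and $x^n$ are among the padded vectors $x^{(2)},x^{(3)},x^{(4)}$. Some $k\in\{2,3,4\}$ lies in both of their supports. Whatever the parameters are,

$$u_k^{n+1}=1,\qquad u_1^{n+1}=z\ge1.$$

Index $1$ and all padded indices therefore rank ahead of $k$. The omitted index belongs to $\{2,3,4\}$, so $x^{n+1}$ is again one of the three vectors. Hence $x_1^n=z$ for all $n$, whereas $x_1=0$. For $\delta>\delta_*$, this argument does not use the tie rule.

(2) First suppose that $\alpha\ne0$ and $\beta\ne1+\gamma$. Choose $\lambda\in(\delta_*,\delta)$ and put $d:=b-G\bar x$. For small $\tau>0$, let

$$A:=\operatorname{diag}\left(\begin{pmatrix}A_0&0\\ \tau d^T&1\end{pmatrix},I_{s-4}\right),\qquad x:=\big(\bar x,\ \tau^{-1}-\tau d^T\bar x,\ \tau^{-1},\dots,\tau^{-1}\big).$$

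The signal is $s$-sparse, and $\delta_{3s}(A)\le\delta$ once $\tau$ is small enough. We have $y=(A_0\bar x,\tau^{-1},\dots,\tau^{-1})$, and so

$$g^0=g^1=(b,\tau^{-1},\dots,\tau^{-1}).$$

The fit that omits $j\in\{2,3,4\}$ is $(x^{(j)},\tau^{-1}-\tau d^Tx^{(j)},\tau^{-1},\dots,\tau^{-1})$, and the corresponding vector $g$ is $L\mathbf e_j$.

Assume inductively that each of $S^2,\dots,S^n$ omits an index in $\{2,3,4\}$. Put $\zeta_1:=\alpha$, $\zeta_2:=1+\gamma-\beta$, and $\zeta_n:=1$ for $n\ge3$. The first four entries of $u^{n+1}$ are bounded independently of $\tau$ and $n$. The others equal $\zeta_n/\tau+O(\tau)$, uniformly in $n$, so they are selected when $\tau$ is small. Furthermore,

$$u_1^{n+1}=\zeta_nz,\qquad u_k^{n+1}=\zeta_n\quad\text{for some }k\in\{2,3,4\}.$$

Since $z>1$ and $\zeta_n\ne0$, the omitted index again lies in $\{2,3,4\}$. Thus $x_1^n=z$ for all $n\ge2$.

Now suppose that $\alpha=0$ or $\beta=1+\gamma$. Take $A=I_{2s}$, and let $x$ be the indicator vector of the last $s$ coordinates. By induction, each $u^n$ is a multiple of $x$. The iterate $x^n$ is $0$ if this multiple is zero, and it is $x$ otherwise. If $\alpha=0$, all iterates vanish. If $\beta=1+\gamma$, the pair $(x^{n-1},x^n)=(0,x)$ gives $x^{n+1}=0$. In either case, $x^n=0$ infinitely often. □

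The plane excluded in Theorem 3.2 cannot be included, and this failure does not depend on ties.

**Theorem 5.2.** *Let $\alpha>0$, $\beta=1+\gamma$, $s\ge2$ and $\delta\in(0,1)$. There are a matrix with $\delta_{3s}\le\delta$, an $s$-sparse signal, and $s$-sparse initial points for which AOR-HBHTP alternates between two incorrect vectors.*

*Proof.* Use Lemma 5.1 with $r=2$, $L=1$ and $\lambda=\delta/2$, and pad with $s-2$ coordinates. If $(x^{n-1},x^n)=(x^{(2)},x^{(3)})$, the first three entries of $u^{n+1}$ are

$$(z,\ 1+\gamma-\beta,\ \alpha+\beta-\gamma)=(z,\ 0,\ 1+\alpha).$$

Index $2$ is omitted, so $x^{n+1}=x^{(2)}$. By symmetry, $x^{n+2}=x^{(3)}$. □

Finally, we show that a negative $\gamma$ is needed to reach $\delta_*$ when $s\ge48$. Note that $\sqrt{2/5}=0.63245\ldots<\delta_*$.

**Theorem 5.3.** *Let $s\ge48$. There are a matrix with $\delta_{3s}\le\sqrt{2/5}$, an $s$-sparse signal $x$, and $s$-sparse initial points such that AOR-HBHTP does not converge to $x$ for any $\alpha,\beta\in\mathbb R$ and $\gamma\ge0$.*

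*Proof.* Divide $\{1,\dots,64\}$ into consecutive blocks $F,T_1,T_2,T_3$ of size $16$. Let $x$ equal $0$ on $F$ and $3/2$ elsewhere. For $j=1,2,3$, let $v^j$ equal $0$ on $T_j$, $-1$ at the index $j\in F$, and $1$ elsewhere. Put

$$\widetilde h^j:=x-v^j,\qquad \widetilde w^j:=(\widetilde h^j)_{\overline{T_j}}.$$

For $j\ne k$,

$$\|\widetilde h^j\|^2=60,\quad\|\widetilde w^j\|^2=24,\quad\langle\widetilde h^j,\widetilde h^k\rangle=40,\quad\langle\widetilde w^j,\widetilde w^k\rangle=16,\quad\langle\widetilde h^j,\widetilde w^k\rangle=28.$$

With $\delta=\sqrt{2/5}$, it follows that $\delta\widetilde h^j+\widetilde w^j$ is orthogonal to $\delta\widetilde h^k-\widetilde w^k$ for all $j,k$. Let $M$ be the symmetric matrix that acts as $\delta I$ on the span of the former vectors and as $-\delta I$ on its orthogonal complement. Then $M\widetilde h^j=\widetilde w^j$.

The matrix $A:=(I-M)^{1/2}$ has $\delta_{3s}\le\delta$, and

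$$A^TA(x-v^j)=\widetilde h^j-\widetilde w^j=x_{T_j}.$$

Hence $v^j$ is the least-squares fit on $\overline{T_j}$. Start from $x^0=x^1=v^1$ and pad with $s-48$ coordinates, so that each selection omits $16$ indices.

Suppose that $x^{n-1}$ and $x^n$ are among the $v^j$. Then $u^{n+1}$ is constant on each $T_j$, so each of these blocks occupies consecutive places in the ranking. At least one block lies in both supports, and $u^{n+1}$ equals $1$ there. On $F$, every entry has modulus $1$ or $1+2\gamma$. Thus $F$ and the padded indices rank ahead of that block, and the $16$ omitted indices form one of the $T_j$. By induction, every iterate is one of the $v^j$. □

## 6. Conclusions

Over real parameters, the best threshold on $\delta_{3s}$ for recovery by AOR-HBHTP from all $s$-sparse initial points is exactly $(3-\sqrt3)/2$ when $s\ge3$. It is attained by the fixed choice $(6/5,-1/2,-1/2)$. For positive step sizes and $s\ge2$, the only parameters with no such guarantee are those with $\beta=1+\gamma$.

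These are worst-case results, and they do not compare the parameter choices on random instances. We have not determined the best threshold over nonnegative parameters, and we do not claim that the explicit bound in Theorem 3.2 is sharp.

## References

1. S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, *SIAM J. Numer. Anal.*, **49** (2011), 2543–2563.
2. J.-L. Bouchot, S. Foucart, P. Hitczenko, Hard thresholding pursuit algorithms: number of iterations, *Appl. Comput. Harmon. Anal.*, **41** (2016), 412–435.
3. Y.-B. Zhao, Z.-Q. Luo, Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms, *Sci. China Math.*, **66** (2023), 1123–1140.
4. Z.-F. Sun, J.-C. Zhou, Y.-B. Zhao, N. Meng, Heavy-ball-based hard thresholding algorithms for sparse signal recovery, *J. Comput. Appl. Math.*, **430** (2023), 115264.
5. J. Wei, L. Chen, Accelerated over-relaxation heavy-ball method: achieving global accelerated convergence with broad generalization, *International Conference on Learning Representations*, 2025.
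6. X. Diao, Z. Sun, J. Tang, J. Zhou, Accelerated over-relaxation heavy-ball hard thresholding pursuit for compressive sensing, *AIMS Mathematics*, **10** (2025), 18603–18626.
7. N. Meng, Y.-B. Zhao, Scaled-gradient hard thresholding algorithms for sparse signal recovery, arXiv:2610.41302.
8. T. T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, *IEEE Trans. Inform. Theory*, **60** (2014), 122–132.
9. L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, **26** (2016), 57–95.
10. A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, M. Roozbehani, Joint spectral radius and path-complete graph Lyapunov functions, *SIAM J. Control Optim.*, **52** (2014), 687–717.
11. G. Gidel, R. Askari Hemmat, M. Pezeshki, R. Le Priol, G. Huang, S. Lacoste-Julien, I. Mitliagkas, Negative momentum for improved game dynamics, arXiv:1807.04740.
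12. H. Shugart, S. Wang, J. M. Altschuler, Negative momentum for convex-concave optimization, arXiv:2604.17145.
13. T. Radzik, Newton's method for fractional combinatorial optimization, *Proceedings of the 33rd Annual Symposium on Foundations of Computer Science*, 1992, 659–669.
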